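\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}
\hypersetup{hidelinks}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\CM}{\mathsf C}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\title{Convergence of Nonuniform Monte Carlo\\ Optimistic Policy Iteration Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tsitsiklis~\cite{Tsitsiklis} showed that Monte Carlo optimistic policy iteration converges on every finite discounted MDP when states are sampled uniformly. Chen~\cite{Chen} found a cycle under strongly nonuniform sampling and raised the problem of telling convergent instances from nonconvergent ones. We prove that no algorithm can do this, however small the nonuniformity. For every $\sigma>1$ we fix a number of states, a discount factor, and a sampling distribution whose probabilities differ by a factor of at most $\sigma$, and we turn any two-counter machine into an MDP with these parameters. If the machine halts, the sampled recursion converges almost surely to the optimal value from every initial condition. Otherwise, with harmonic stepsizes, it fails to converge with positive probability from every initial condition. Consequently no system of finite certificates covers all failures, and convergent instances admit no computable bound on the time needed to settle on an optimal policy.
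\end{abstract}

\section{Introduction}\label{sec:intro}

Monte Carlo optimistic policy iteration (MC-OPI) is one of the simplest methods of reinforcement learning \cite{BT,SB}. It keeps a table $J_k$ of value estimates. At iteration $k$ it draws a state $I_k$ from a fixed distribution $q$, simulates a return $R_k$ from that state under the policy that is greedy for $J_k$, and sets
\begin{equation}\label{eq:rec}
 J_{k+1}=J_k+\gamma_k e_{I_k}\bigl(R_k-J_k(I_k)\bigr).
\end{equation}

For uniform $q$, the iterates converge almost surely to the optimal value $J^*$ \cite{Tsitsiklis}. The nonuniform case stayed open until Chen \cite{Chen} certified an attracting cycle in a three-state Markov decision process (MDP) with $\max q_i/\min q_i=40$. Chen named the next problem: classify, from the MDP and $q$, when the recursion converges and when it fails. He also asked how much nonuniformity can safely be allowed.

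We show that the classification problem has no algorithmic solution. An arbitrarily small departure from uniform sampling lets recursion \eqref{eq:rec} carry out an arbitrary computation, in spite of its sampling noise, and makes convergence depend on whether that computation ends.

\paragraph{Contributions.}
Theorem~\ref{thm:main} reduces the halting problem to almost sure convergence of \eqref{eq:rec}. The number of states, the discount factor and $q$ do not depend on the machine, and $\max q_i/\min q_i$ is as close to one as we like. The theorem concerns the stochastic recursion itself, and both of its alternatives hold from every initial condition. It implies that Tsitsiklis's theorem has no margin of nonuniformity valid for all discount factors. It also rules out complete certificate systems for failure and computable convergence times (Corollary~\ref{cor:main}). The proof uses no computer assistance.

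\paragraph{Organization.}
Related work is in Section~\ref{sec:lit}, definitions are in Section~\ref{sec:model}, and the results are stated in Section~\ref{sec:main}. Section~\ref{sec:construction} builds the MDP and analyzes its mean field. Section~\ref{sec:lift} passes to the sampled recursion, and Section~\ref{sec:discussion} discusses scope. The three appendices prove the properties of the components used in Section~\ref{sec:construction}.

\section{Literature review and relation to prior work}\label{sec:lit}

\paragraph{Optimistic policy iteration and exploring starts.}
Convergence results for related schemes use uniform or normalized updates \cite{Tsitsiklis,Liu}, feed-forward structure \cite{Wang}, a small discount factor \cite{DF}, or action values updated uniformly within each state \cite{OV1}. The negative examples in \cite[Example~5.12]{BT} and \cite{OV2} choose what to update according to the current estimate. The closest work is \cite{Chen}. We use its recursion and return estimator, and we follow its plan of proving a robust deterministic statement and lifting it with a martingale inequality. That paper also sketches a convergence proof for $\max q_i/\min q_i<1/\alpha$, where $\alpha$ is the discount factor.

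\paragraph{Undecidable stability problems.}
Storing stacks in the digits of real numbers is a standard device \cite{Moore,SS}, as is computing with piecewise constant vector fields \cite{AMP}. Blondel, Bournez, Koiran, Papadimitriou and Tsitsiklis \cite{BBKPT} proved that global convergence of piecewise affine maps is undecidable; see also \cite{BBKT}. From these works we take the idea of simulating a machine that halts from \emph{every} configuration. Such machines go back to Hooper \cite{Hooper}. Appendix~\ref{app:machine} is a multi-stack version of his recursion, with cleanup by reversal as in \cite{KO}. Our clock is an oscillator of Glass--Pasternack type \cite{GP}.

These techniques do not apply directly to MC-OPI. Its switching surfaces and its drifts both come from one Bellman equation, so they cannot be chosen separately. The main new step is to decouple them by means of unequal update rates.

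\paragraph{Learning dynamics and noise.}
Andrade, Frongillo and Piliouras \cite{AFP} proved that reachability is undecidable for deterministic replicator dynamics in games. Undecidability is also known for the stability of constrained random walks \cite{Gamarnik} and the stationarity of signed Hawkes processes \cite{BK}. On a compact state space, by contrast, noise of fixed size makes long-run statistics computable \cite{BGR}. The iterates of \eqref{eq:rec} are bounded and noisy, but the stepsizes decrease. We arrange for the noise to vanish faster than the computation consumes precision.

\section{Nonuniform MC-OPI and its mean field}\label{sec:model}

An MDP has $n$ states, a finite ordered action set, costs $g(i,a)$, transition probabilities $P(i,a,j)$, and a discount factor $\alpha\in(0,1)$. A deterministic policy $\mu$ has value $J^\mu=(I-\alpha P_\mu)^{-1}g_\mu$. It is optimal if $J^\mu=J^*:=\min_{\mu'}J^{\mu'}$. The greedy policy $\mu(J)$ takes, in state $i$, the first action that minimizes
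\[
 g(i,a)+\alpha\sum_jP(i,a,j)J(j).
\]
This is lexicographic tie-breaking. We write $\mu_k=\mu(J_k)$. Norms without a subscript are maximum norms.

\subsection{Sampling model}

The state $I_k$ has law $q$, independently of the past, and all $q_i$ are positive. As in \cite{Chen}, we draw an independent horizon $m\ge0$ with probability $(1-\alpha)\alpha^m$, follow $\mu_k$ from $S_0=I_k$ for $m$ steps, and put
\[
 R_k=g(S_m,\mu_k(S_m))/(1-\alpha).
\]
The law of $S_m$ is row $I_k$ of $(1-\alpha)(I-\alpha P_{\mu_k})^{-1}$. So $R_k$ is bounded and has conditional mean $J^{\mu_k}(I_k)$. By \emph{Robbins--Monro stepsizes} we mean deterministic $\gamma_k\in(0,1]$ with $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$.

\subsection{Perturbed trajectories}

Let $r_i=q_i/q_{\min}$ be the \emph{rate} of state $i$. Given a function $\varepsilon(t)\ge0$, an \emph{$\varepsilon(t)$-trajectory} is a solution on $[0,\infty)$ of
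\begin{equation}\label{eq:traj}
 \dot X=\diag(r)\bigl(J^{\mu(\hat X(t))}-X\bigr),
 \qquad \|\hat X(t)-X(t)\|\le\varepsilon(t),
\end{equation}
where the \emph{observed point} $\hat X(t)$ is piecewise constant. The mean dynamics are exact, and errors affect only the choice of policy. Section~\ref{sec:lift} represents the recursion in this form.

\section{Main result}\label{sec:main}

Two-counter machines are always started with both counters at zero. Whether such a machine halts is undecidable \cite{Minsky}. Since the halting machines can be enumerated, the nonhalting ones cannot.

\begin{proposition}[Mean-field dichotomy]\label{prop:main}
Let $\sigma\in(1,2]$ be rational. There exist $n$, a rational distribution $q$ on $n$ states with $\max q_i/\min q_i=\sigma$, and $\alpha_0<1$ with the following property. From a rational $\alpha\in(\alpha_0,1)$ and a two-counter machine $\CM$ one can compute an $n$-state MDP $\mathcal M_\CM$ with rational data and discount factor $\alpha$ such that, for some $X^\circ\in\R^n$:
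\begin{enumerate}[label=(\alph*)]
\item If $\CM$ halts, every $\varepsilon(t)$-trajectory from $X^\circ$ with $\varepsilon(t)\to0$ eventually uses only optimal policies and converges to $J^*$.
\item If $\CM$ does not halt, there is $\varepsilon_0>0$ such that every $\varepsilon_0e^{-t/2}$-trajectory from $X^\circ$ has no limit and uses suboptimal policies at arbitrarily late times.
\item There are two absorbing states $\pm$ with costs $\pm2(1-\alpha)$. Every action at every other state leads to each of them with positive probability. Moreover $X^\circ(\pm)=\pm2$, and the other coordinates of $X^\circ$ lie in $[0,1]$.
\end{enumerate}
\end{proposition}

\begin{theorem}[Convergence is equivalent to halting]\label{thm:main}
Run recursion \eqref{eq:rec} on $\mathcal M_\CM$ with the distribution $q$ of Proposition~\ref{prop:main}.
\begin{enumerate}[label=(\alph*)]
\item Suppose $\CM$ halts. For every $J_0$ and all Robbins--Monro stepsizes, almost surely $J_k\to J^*$ and $\mu_k$ is optimal for all large $k$.
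\item Suppose $\CM$ does not halt, and let $\gamma_k=1/(k+N)$. For every $J_0$ and every $N\ge1$, with positive probability $J_k$ has no limit and $\mu_k$ is suboptimal infinitely often. For $J_0=X^\circ$, this probability tends to one as $N\to\infty$.
\end{enumerate}
\end{theorem}

Fix $\sigma,n,q,\alpha$ as above, and take $J_0=0$ and $\gamma_k=1/(k+1)$. An \emph{instance} is an $n$-state MDP with rational data and discount factor $\alpha$. Call it \emph{convergent} if $J_k\to J^*$ almost surely.

\begin{corollary}[Undecidability]\label{cor:main}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item No algorithm decides whether an instance is convergent.
\item The nonconvergent instances are not recursively enumerable. Hence every sound system of finite, mechanically checkable certificates of nonconvergence misses some of them.
\item There is no total computable function $k^*(\mathcal M,m)$ such that, for every convergent instance $\mathcal M$ and every integer $m\ge1$,
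\[
 \Prob\bigl(\mu_k\text{ is suboptimal for some }k\ge k^*(\mathcal M,m)\bigr)\le1/m.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, $\mathcal M_\CM$ is convergent exactly when $\CM$ halts. This gives (i) and (ii). If $k^*$ existed, then $\CM$ would be nonhalting exactly when, for some $m$ and $k'$,
\[
 \Prob\bigl(\mu_k\text{ is suboptimal for some }k\in[k^*(\mathcal M_\CM,m),k']\bigr)>1/m.
\]
Each iteration has finitely many outcomes $(I_k,R_k)$, with computable rational values and probabilities. The displayed inequality is therefore decidable, and we could enumerate the nonhalting machines.
\end{proof}

\section{Construction and mechanism}\label{sec:construction}

The MDP has two parts. Twelve \emph{processor} states perform the computation, which advances only while the greedy policy is paying for useless actions. The \emph{supply} states make these actions look attractive. They share one true value but have different rates, so their estimates separate whenever that value changes. In turn, the supply can keep oscillating only while the processor reports that it is still running.

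The following constants depend only on $\sigma$:
\begin{equation}\label{eq:constants}
 \kappa=\frac{\sigma-1}{120},\qquad H=10^5,\qquad
 \eta\in\mathbb Q\ \text{ with }\ 0<\eta\le\frac{\kappa e^{-5H}}{10}.
\end{equation}
Constants implicit in $O(\cdot)$ may depend on $\sigma$, $\alpha$ and $\CM$.

\subsection{The processor}

A \emph{switching rule} on $\R^{11}$ consists of finitely many rational affine functions $h_j$, called \emph{tests}, and a \emph{target} $T(a)\in\mathbb Q^{11}$ for each vector $a=(a_j)$ of \emph{answers} $a_j=\pm1$. Each coordinate and each test has a level in $\{1,2,3\}$. A test involves only coordinates of its own or lower level. The target $T_i(a)$ depends only on the answers to tests whose level is at most that of coordinate $i$.

An answer vector is \emph{$\varepsilon$-consistent} with $\zeta$ if $a_jh_j(\zeta)\ge-\varepsilon$ for all $j$. An \emph{$\varepsilon$-run}, where $\varepsilon$ may depend on time, is a solution of
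\[
 d\zeta/d\tau=u(\tau)-\zeta
\]
with $u$ piecewise constant, such that at almost every time:
\begin{enumerate}[label=(R\arabic*),leftmargin=3.5em]
\item for each $i$, some $\varepsilon$-consistent $a$ satisfies $|u_i-T_i(a)|\le\eta$;
\item for each $l$, if all $\varepsilon$-consistent $a$ give the same targets on levels $\le l$, then $u$ equals these targets on those levels.
\end{enumerate}
The last coordinate, $\chi=\zeta_{11}$, reports whether the computation is running.

\begin{proposition}[Processor]\label{prop:proc}
From $\CM$ one can compute a switching rule, an integer $L\ge2$, and a point $\zeta^\circ$ with $\|\zeta^\circ\|\le L$ and $\chi^\circ=1$, such that $\|T(a)\|\le L$ and $T_{11}(a)\in\{\eta,1\}$ for all $a$, and:
\begin{enumerate}[label=(\alph*)]
\item If $\CM$ halts, there are $\varepsilon,\Lambda>0$ such that every $\varepsilon$-run on $[0,\Lambda]$ with $\|\zeta(0)\|\le L+1$ and $\chi(0)\le1+\eta$ has $\chi(\Lambda)\le3\eta$.
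\item If $\CM$ does not halt, there is $\varepsilon>0$ such that every $\varepsilon e^{-\tau/2}$-run from $\zeta^\circ$, finite or infinite, keeps $\chi\ge1-\eta$. An infinite such run has no limit.
\end{enumerate}
\end{proposition}

The proof is in Appendices~\ref{app:machine} and~\ref{app:proc}. For the rest of this section, replace each of the first ten coordinates $\zeta_i$ by $(\zeta_i+3L)/(2L)$, and transform $u$ and $T$ likewise. The differential equation keeps its form, and all targets now lie in $[\eta,2]$. Condition (R1) follows if it holds in the new coordinates with $\eta'=\eta/(2L)$ in place of $\eta$.

\subsection{The MDP}

We specify the MDP through its scaled Bellman residuals.

\begin{lemma}[Realization]\label{lem:real}
Let $K\ge1$, and let $\Phi_{i,a}$, $1\le i\le n-2$, be rational affine functions of $Y\in\R^{n-2}$. Assume that in $\Phi_{i,a}$ the coefficient of $Y_i$ is at least $-K$, the other linear coefficients are nonnegative, and the linear coefficients sum to at most $-1/4$. For rational $\alpha\in(1-\frac1{4K},1)$ one can compute an MDP with two further absorbing states as in Proposition~\ref{prop:main}(c), and with $g(i,a)=\Phi_{i,a}(0)/K$, such that:
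\begin{enumerate}[label=(\roman*)]
\item $\mu(J)(i)$ is the first minimizer of $\Phi_{i,a}(Y)$, where $Y_j=J(j)-o$ and $o=\frac12(J(+)+J(-))$;
\item on the nonabsorbing states, $J^\mu$ is the unique solution of the system $\Phi_{i,\mu(i)}(Y)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $P(i,a,j)=(\one_{i=j}+K^{-1}\partial_j\Phi_{i,a})/\alpha$ for $j\le n-2$. These numbers are nonnegative, with sum less than one. Split the remaining mass equally between $+$ and $-$. Then
\[
 g(i,a)+\alpha\sum_jP(i,a,j)J(j)=Y_i+K^{-1}\Phi_{i,a}(Y)+\alpha o.
\]
This gives (i). It also gives (ii), because $J^\mu(\pm)=\pm2$, so $o=0$ for $J=J^\mu$.
\end{proof}

\paragraph{Rates.}
A bounded function on $(0,\infty)$ that is orthogonal to $e^{-r\theta}$ for all rational $r\in(1,\sigma)$ has zero Laplace transform, by analyticity, and so vanishes. By Hahn--Banach these exponentials span a dense subspace of $L^1(0,\infty)$. We can therefore fix rational rates $r_1=1$, $r_2=\sigma$, $r_3,\dots,r_d\in[1,\sigma]$ and rational numbers $m_{jl}$ with $\sum_lm_{jl}=1$ and
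\begin{equation}\label{eq:kernel}
 \int_0^\infty\Bigl|\sum_{l=1}^d m_{jl}r_le^{-r_l\theta}-\frac4H\one_{[jH/4,(j+1)H/4]}(\theta)\Bigr|\,d\theta\le\frac\eta4,
 \qquad j=0,\dots,23.
\end{equation}
There are $d$ supply states, with these rates. The twelve processor states and the two absorbing states have rate $1$. Thus $n=d+14$, and $q$ is proportional to the rates.

We write the supply coordinates of $Y$ as $w_1,\dots,w_d$ and its processor coordinates as
\[
 \tfrac12w_1+\kappa z_i,\qquad i=0,\dots,11.
\]
This defines linear coordinates $(w,z)$.

\paragraph{Supply states.}
Put $A_j(w)=\sum_lm_{jl}w_l$ and
\[
 G=\frac{10(w_1-w_2)}{\sigma-1},\qquad
 U_j=(1-2\eta)(A_j-A_8),\qquad
 B=\frac34\sum_{j=16}^{19}(A_j-A_{j+4}).
\]
All of $G,U_j,B$ vanish when the $w_l$ are equal. Let $U=\max_jU_j$, and let $\mathcal N$ be the list of the forms $-U_0,\dots,-U_{23}$ and $\kappa z_{11}-B$. Every supply state has the same actions, each labeled by an affine function $\psi$, in this order:
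\[
\begin{array}{lll}
\text{idle:}&\psi=\nu,&\nu\in\mathcal N,\\
\text{hold:}&\psi=\nu+(1-2\kappa)(1-G),&\nu\in\mathcal N,\\
\text{charge:}&\psi=1-U_j-B,&0\le j\le23.
\end{array}
\]
With $\bar w$ the average of the $w_l$, supply state $l$ has residual
\[
 \Phi_{l,\psi}=K(\bar w-w_l)-\bar w+\psi.
\]
In the coordinates $Y$, its linear coefficients sum to $-1$ or $-1/2$. The other hypotheses of Lemma~\ref{lem:real} hold for a large integer $K$ that depends only on $\sigma$. Set $\alpha_0=1-\frac1{4K}$.

The smallest charge label minus the smallest idle label is $1-\min\{B,U+\kappa z_{11}\}$. We say that charging is \emph{enabled} at a point if
\begin{equation}\label{eq:enabled}
 B>1\quad\text{and}\quad U+\kappa z_{11}>1,
\end{equation}
and \emph{disabled} otherwise.

\paragraph{Processor states.}
Put $T_0\equiv1$. Regard each test as the linear form $h_j(z)=z_0h_j(z_1/z_0,\dots,z_{11}/z_0)$. For $i\ge1$, call a coordinate or test \emph{visible to $i$} if its level is at most that of $i$; coordinate $0$ is always visible. Define $\ell_{0,a}=0$ and
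\[
 \ell_{i,a}(z)=p\Bigl(\bar C\sum_{l\text{ visible}}z_l-\sum_{j\text{ visible}}a_jh_j(z)\Bigr),
 \qquad F_i(a)=T_i(a)-\ell_{i,a}(T(a)).
\]
Choose the integer $\bar C$ so that all coefficients of each $\ell_{i,a}$ are nonnegative. Then choose the rational $p>0$ so that they sum to at most $\eta'/10$. It follows that $0<F_i(a)\le2$ and $F_0=1$.

Processor state $i$ has actions $(s,a)$ with $s\in\{0,1\}$, those with $s=0$ listed first. Its residual is
\[
 \Phi_{i,(s,a)}=\kappa\bigl[-z_i+sF_i(a)(1-G)+\ell_{i,a}(z)\bigr].
\]
Since $\kappa G=(w_1-w_2)/12$, the coefficient of $w_1$ in the coordinates $Y$ is at least $\frac12-\frac16-\frac{\eta'}{20}>0$. The other off-diagonal coefficients are nonnegative, the diagonal one is at least $-1$, and the sum is at most $-\frac12+\frac{\eta'}{20}$.

Pad the action lists to a common length by repeating their last entries. Lemma~\ref{lem:real} now defines $\mathcal M_\CM$. Each nonabsorbing state has nonnegative costs and an action of cost zero, and the contributions of the two absorbing states cancel. So $J^*=0$ on the nonabsorbing states.

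\subsection{Greedy policies and their values}

The next lemma contains the decoupling. Just above the surface $G=1$, the term $F_i(a)(1-G)$ has almost no influence on the choice of $a$. But $G=0$ at the value of the resulting policy, so the same term determines the drift.

\begin{lemma}\label{lem:values}
Let $\mu$ be the greedy policy at a point with coordinates $(\hat w,\hat z)$, and let $s=\one\{G(\hat w)>1\}$. Each processor state $i$ chooses an action $(s,a^i)$ with this value of $s$. The vector $J^\mu$ has coordinates $w=y\one$ and $z=v$, where:
\begin{enumerate}[label=(\roman*)]
\item If $s=0$, then $v=0$. Moreover $y=1$ if charging is enabled, and $y=0$ otherwise.
\item If $s=1$, then $y\in[1-2\kappa,1]$, $v_0=1$, and $|v_i-T_i(a^i)|\le\eta'$. If the vectors $T(a^i)$, for $i$ of level $\le l$, agree on levels $\le l$, then $v$ agrees with them there. For each test $j$ visible to $i$,
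\begin{equation}\label{eq:consistent}
 a^i_jh_j(\hat z)\ge-(G(\hat w)-1)/p.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Because $F_i>0$, action $(1,a)$ strictly beats $(0,a)$ exactly when $G(\hat w)>1$. With the ordering of actions, this proves the first claim. Comparing $a^i$ with the vector obtained by flipping its $j$th answer gives $-2p\,a^i_jh_j(\hat z)\le2(G(\hat w)-1)$, which is \eqref{eq:consistent}.

All supply states choose the same label $\psi$. At $(w,z)=(y\one,v)$, the equations of Lemma~\ref{lem:real}(ii) become
\[
 v_i=sF_i(a^i)+\ell_{i,a^i}(v),\qquad y=\psi(0,v).
\]
The first system is a contraction, so these equations have a solution, which must be $J^\mu$. If $s=0$, then $v=0$. If $s=1$, then $v_0=1$, $\|v\|\le3$, and
\[
 v_i-T_i(a^i)=\ell_{i,a^i}\bigl(v-T(a^i)\bigr).
\]
The right side is at most $\eta'/2$ in absolute value. The equations for levels $\le l$ form a closed subsystem. A common target vector solves it, and so equals $v$ on those levels.

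If $s=0$, no hold action is chosen, and a charge action is chosen exactly when charging is enabled. This gives $y$ in (i). If $s=1$, each idle action is beaten by a hold action. Then $y$ is $1$, $1-2\kappa$, or $1-2\kappa+\kappa v_{11}$, and $0\le v_{11}\le2$.
\end{proof}

Let $X^\circ(\pm)=\pm2$, and give $X^\circ$ the coordinates
\[
 w_l=\int_H^{2H}r_le^{-r_l\theta}\,d\theta,\qquad z=(1,\zeta^\circ).
\]
Then Proposition~\ref{prop:main}(c) holds. Along a trajectory from $X^\circ$, the absorbing coordinates are constant, and
\begin{equation}\label{eq:wz}
 \dot w_l=r_l(y-w_l),\qquad \dot z=v-z,\qquad\text{in particular }\dot z_0=s-z_0.
\end{equation}
Here $s,y,v$ and the status of charging are determined by the observed point. The equation for $z$ uses that the processor states have the same rate as $w_1$.

Extend $y$ to negative times by $\one_{[-2H,-H]}$. Then $w_l(t)=\int_0^\infty r_le^{-r_l\theta}y(t-\theta)\,d\theta$. Since $0\le y\le1$, \eqref{eq:kernel} gives
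\begin{equation}\label{eq:windows}
 \Bigl|A_j(w(t))-\frac4H\int_{jH/4}^{(j+1)H/4}y(t-\theta)\,d\theta\Bigr|\le\frac\eta4,
 \qquad\text{hence}\qquad U(w(t))\le1-\frac{3\eta}2.
\end{equation}
So the second condition in \eqref{eq:enabled} needs help from $z_{11}$. The next lemma, proved in Appendix~\ref{app:supply}, shows that very little help is enough.

\begin{lemma}[Supply]\label{lem:supply}
Consider an $\varepsilon(t)$-trajectory from $X^\circ$.
\begin{enumerate}[label=(\roman*)]
\item If $\varepsilon(t)\to0$, then $(G(w(t))-1)^+\to0$. If also charging is eventually disabled, then eventually $y=0$.
\item If $\varepsilon(t)=\varepsilon_0e^{-t/2}$ with $\varepsilon_0$ small enough, then $(G(w(t))-1)^+=O(\varepsilon(t))$. If also $z_{11}\ge\frac12e^{-5H}$ on $[0,t^*]$, then $z_0\ge2e^{-5H}$ on $[0,t^*]$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Proposition~\ref{prop:main}}

We have $0<z_0\le1$. Define
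\[
 \zeta=(z_1,\dots,z_{11})/z_0,\qquad \tau(t)=t+\log z_0(t)\le t.
\]
By \eqref{eq:wz}, $\dot\tau=s/z_0$ and $\dot\zeta=(v-s\zeta)/z_0$, with $v_0$ omitted from $v$. Both derivatives vanish when $s=0$. When $s=1$ we get $d\zeta/d\tau=v-\zeta$.

In each $a^i$, replace the answers to tests not visible to $i$ by correct ones. Lemma~\ref{lem:values}(ii) then shows that $\zeta$, as a function of $\tau$, is a run from $\zeta^\circ$ with error
\begin{equation}\label{eq:runerror}
 O\left(\frac{\varepsilon(t)+(G(w(t))-1)^+}{z_0(t)}\right).
\end{equation}
Whatever the size of this error, (R1) keeps $0\le\chi\le1+\eta$, and it keeps $\|\zeta\|\le L+1$ in the original coordinates.

\medskip\noindent\textbf{The halting case.}
Take $\varepsilon,\Lambda$ from Proposition~\ref{prop:proc}(a). We claim that $z_{11}(t_1)\le3\eta$ for all large $t_1$. Since $z_{11}=z_0\chi$, this is clear if $z_0(t_1)<\eta$. Otherwise $\tau(t_1)\ge t_1+\log\eta$, and we can choose $t_0$ with $\tau(t_0)=\tau(t_1)-\Lambda$. For $t\in[t_0,t_1]$,
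\[
 t\ge\tau(t)\ge t_1+\log\eta-\Lambda,\qquad z_0(t)=e^{\tau(t)-t}\ge\eta e^{-\Lambda}.
\]
By Lemma~\ref{lem:supply}(i), the error \eqref{eq:runerror} is below $\varepsilon$ on $[t_0,t_1]$ when $t_1$ is large. So $\chi\le3\eta$ at time $t_1$, which proves the claim.

By \eqref{eq:windows}, $U+\kappa z_{11}\le1-\eta$ at all large times. Hence charging is eventually disabled at the observed point, and eventually $y=0$. Lemma~\ref{lem:values} then gives $s=0$ and $v=0$, that is, $J^\mu=J^*$. By \eqref{eq:traj}, $X(t)\to J^*$.

\medskip\noindent\textbf{The nonhalting case.}
Let $\varepsilon(t)=\varepsilon_0e^{-t/2}$. On any interval $[0,t^*]$ where $z_0\ge e^{-5H}$, the error \eqref{eq:runerror} is $O(\varepsilon_0e^{-\tau/2})$, uniformly in $t^*$. For small $\varepsilon_0$, Proposition~\ref{prop:proc}(b) gives $z_{11}\ge z_0/2$ there. Lemma~\ref{lem:supply}(ii) then improves the bound to $z_0\ge2e^{-5H}$. By continuity, $z_0>e^{-5H}$ forever.

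Consequently $\tau\to\infty$, and $\zeta$ has no limit. As $z_0$ is bounded below, $X$ has no limit either. Finally, $s=1$ at arbitrarily late times, and then $y>0$ and the policy is suboptimal. \qed

\section{Stochastic lift}\label{sec:lift}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The iterates are bounded in terms of $\|J_0\|$ and the costs, since $\gamma_k\le1$ and the returns are bounded. Constants in this proof may depend on $\|J_0\|$.

Fix $k_0$, and put $t_k=q_{\min}\sum_{l=k_0}^{k-1}\gamma_l$ for $k\ge k_0$. Let $X$ solve the equation in \eqref{eq:traj} from $X^\circ$, with $\hat X(t)=J_k$ on $[t_k,t_{k+1})$. Put $E_k=J_k-X(t_k)$. Then
\begin{equation}\label{eq:obs}
 \|\hat X(t)-X(t)\|\le\|E_k\|+O(\gamma_k),\qquad t\in[t_k,t_{k+1}).
\end{equation}
Over this interval, $X_i$ covers the fraction $1-e^{-q_i\gamma_k}$ of its distance to $J^{\mu_k}(i)$. Subtracting from \eqref{eq:rec} gives
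\begin{equation}\label{eq:E}
 E_{k+1}(i)=(1-q_i\gamma_k)E_k(i)+\gamma_kM_k(i)+O(\gamma_k^2),
\end{equation}
where the $M_k$ are bounded martingale differences. We also use a consequence of summation by parts: if $x_{k+1}=\rho_kx_k+\delta_k$ with $\rho_k\in[0,1]$, then
\begin{equation}\label{eq:abel}
 |x_k|\le|x_{k_1}|\prod_{l=k_1}^{k-1}\rho_l+2\sup_{m\ge k_1}\Bigl|\sum_{l=k_1}^m\delta_l\Bigr|,
 \qquad k\ge k_1.
\end{equation}

\medskip\noindent\textbf{Part (a).}
Take $k_0=0$. The series $\sum_k(\gamma_kM_k+O(\gamma_k^2))$ converges almost surely, and $\prod_{l\ge k_1}(1-q_i\gamma_l)=0$. In \eqref{eq:abel}, let $k\to\infty$ and then $k_1\to\infty$. We obtain $E_k\to0$. By \eqref{eq:obs}, Proposition~\ref{prop:main}(a) applies to $X$ almost surely, and the claim follows.

\medskip\noindent\textbf{Part (b).}
Let $b=q_{\min}/2\le1/4$ and $\lambda_k=\bigl(\frac{k+N}{k_0+N}\bigr)^b$. Multiplying \eqref{eq:E} by $\lambda_{k+1}$ gives a recursion for $\lambda_kE_k(i)$ with
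\[
 \rho_k=(1+\gamma_k)^b(1-q_i\gamma_k)\in[0,1].
\]
Also $\sum_{k\ge k_0}\lambda_{k+1}^2\gamma_k^2=O(1/(k_0+N))$. By \eqref{eq:abel} and Doob's $L^2$ inequality,
\[
 \sup_{k\ge k_0}\lambda_k\|E_k\|\le\|J_{k_0}-X^\circ\|+Z,
\]
where $Z$ has second moment $O(1/(k_0+N))$, conditionally on the first $k_0$ iterations.

We have $\gamma_k\le\gamma_{k_0}/\lambda_k$, and $e^{t/2}\le e\lambda_k$ for $t<t_{k+1}$. Hence \eqref{eq:obs} gives
\[
 \|\hat X(t)-X(t)\|\le e\bigl(\|J_{k_0}-X^\circ\|+Z+O(\gamma_{k_0})\bigr)e^{-t/2}.
\]
Suppose $\|J_{k_0}-X^\circ\|\le\varepsilon_0/6$. Then $X$ is an $\varepsilon_0e^{-t/2}$-trajectory with conditional probability $1-O(1/(k_0+N))$. On that event, Proposition~\ref{prop:main}(b) shows that $J_k$ has no limit and that $\mu_k$ is suboptimal infinitely often. Taking $k_0=0$ proves the statement about $J_0=X^\circ$.

For general $J_0$ and $N$, it remains to find arbitrarily large $k_0$ with $\Prob(\|J_{k_0}-X^\circ\|\le\varepsilon_0/6)>0$. Fix a long initial sequence of outcomes of positive probability, after which each update has size below $\varepsilon_0/6$. Then treat the states one at a time.

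At a nonabsorbing state $i$, both returns $\pm2$ have positive probability under every policy, by Proposition~\ref{prop:main}(c). Repeating the appropriate return brings $J_k(i)$ within $\varepsilon_0/6$ of $X^\circ(i)\in[0,1]$ in finitely many steps, because $\sum\gamma_k=\infty$. At the states $\pm$, repeated updates converge to $\pm2$. This describes a finite sequence of outcomes of positive probability, as required.
\end{proof}

\section{Discussion and future directions}\label{sec:discussion}

Unequal rates enter only through the supply. If its rates were equal, the differences $w_l-w_{l'}$ would decay whatever the policy did, and every comparison between supply states would eventually be correct. A spread of rates, however narrow, turns these differences into a record of the past. Uniform sampling therefore gives convergence for all MDPs, while no bound $\max q_i/\min q_i\le\sigma$ with $\sigma>1$ even makes convergence decidable.

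\paragraph{Scope.}
The result is a worst-case statement. The number of states is fixed but very large, the discount factor is very close to one, and the number of actions grows with the machine. The construction uses exact relations among the data and the fixed tie-breaking rule. It leaves room for useful sufficient conditions, and it does not address the narrower question in \cite{Chen} of detecting attracting periodic orbits.

\paragraph{Open problems.}
\begin{enumerate}[leftmargin=2em]
\item Is convergence undecidable with two actions per state, or at a moderate fixed discount factor such as $0.95$?
\item Can the convergent instances be enumerated? Corollary~\ref{cor:main} excludes a complete certificate system only for failure.
\item Does the same result hold for action-value Monte Carlo exploring starts with first-visit sample averages?
\end{enumerate}

\appendix

\section{A stack machine that halts from every configuration}\label{app:machine}

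A \emph{stack machine} has a finite control with one halting state, and six stacks, each holding an infinite sequence of bits. A step either pushes a prescribed bit on a prescribed stack, or pops a prescribed stack and branches on the bit. A configuration is any control state together with any stack contents.

\begin{lemma}\label{lem:machine}
From $\CM$ one can compute a stack machine with the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $\CM$ halts, the stack machine halts within a bounded number of steps from every configuration.
\item If $\CM$ does not halt, the stack machine runs forever from its initial control state and never pops a bit that it did not push. After $j$ steps, each stack has grown by $O(\log^2(j+2))$ bits.
\end{enumerate}
\end{lemma}

\begin{proof}
We use two work stacks $\mathsf A,\mathsf B$, a stack of return addresses, two counter stacks, and a history stack. Addresses and history records are blocks of fixed length, and an unrecognized block causes a halt. The \emph{number} on a stack is the count of ones above its topmost zero, possibly infinite.

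Four routines of bounded length simulate $\CM$. A history record lists the next instruction of $\CM$ and the counter change just made.
\begin{itemize}
\item \textsc{Open} pushes a zero on each counter stack and an initial record on the history stack. \textsc{Close} pops the same amounts.
\item \textsc{Forward} executes the instruction named in the top record and pushes a new record. It halts if that instruction is the halting one.
\item \textsc{Back} pops a record and reverses the counter change listed in it.
\end{itemize}
For $\mathsf X\in\{\mathsf A,\mathsf B\}$, let $\mathsf Y$ be the other work stack, and define \textsc{Test}$(\mathsf X)$ as follows.
\begin{enumerate}
\item Push $0$ on $\mathsf Y$; \textsc{Open}.
\item While the top of $\mathsf X$ is $1$: pop $\mathsf X$; \textsc{Test}$(\mathsf Y)$; push $1$ on $\mathsf Y$; \textsc{Forward}.
\item While the top of $\mathsf Y$ is $1$: pop $\mathsf Y$; \textsc{Test}$(\mathsf Y)$; push $1$ on $\mathsf X$; \textsc{Back}.
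\item Pop $\mathsf Y$; \textsc{Close}; return.
\end{enumerate}
The main program pushes $0$ on $\mathsf A$ and then repeats forever: \textsc{Test}$(\mathsf A)$; push $1$ on $\mathsf A$. A return address names the main program, line 2, or line 3. A return to line 2 or 3 exchanges the roles of the work stacks.

The \emph{argument} of a call is the number on $\mathsf X$. A call with finite argument $m$ makes calls with arguments $0,\dots,m-1,m-1,\dots,0$. By induction on $m$, it halts the machine if $\CM$ halts within $m$ applications of \textsc{Forward}. Otherwise it returns with all stacks restored, having read no earlier content except its return address and $\mathsf X$ down to the topmost zero. A returning call takes at least $2^m$ steps and uses $O((m+1)^2)$ extra bits. This proves (b).

For (a), suppose $\CM$ halts at the $m_*$th application of \textsc{Forward}. Then every call with argument at least $m_*$, including $\infty$, halts the machine. Assume that some configuration has an infinite run. Every call started during this run has argument below $m_*$, and returns with the stacks restored.

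The run never reaches the main loop, where the arguments increase. So it starts inside an invocation of \textsc{Test} that was already in progress. Loop 2 of this invocation ends, because its arguments increase. Loop 3 ends, because its arguments are finite and decrease. The invocation therefore returns, into line 2 or 3 of another inherited invocation, and this repeats forever.

Let $m_j$ be the number on $\mathsf X$ when the $j$th inherited invocation returns. Its caller finds $m_j$ on its own $\mathsf Y$ and at once pushes a one on $\mathsf Y$ or $\mathsf X$. If $m_j>m_*$, its loop 3 makes a call with argument at least $m_*$. So $m_j\le m_*$. But loop 3 moves the whole number on $\mathsf Y$ to $\mathsf X$, so $m_{j+1}\ge m_j+1$. This is a contradiction.

Thus every configuration halts. The configurations that survive $j$ steps form a decreasing sequence of compact sets with empty intersection, so one of these sets is empty.
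\end{proof}

\paragraph{Encoding by an affine map.}
Number the control states $1,2,\dots$, and identify bits $0,1$ with signs $-,+$. For each nonhalting state $\nu$ and each choice of six signs, form the box
\[
 \bigl\{\xi=(\xi_0,\dots,\xi_6):\ |\xi_0-\nu|\le\tfrac14,\ \ \tfrac14\le\pm\xi_i\le1\ \ (1\le i\le6)\bigr\}.
\]
List these boxes as $\cK_1,\dots,\cK_{\bar m}$. Let $\cK_j^+$ be the closed $\frac18$-neighborhood of $\cK_j$, and let $\cK,\cK^+$ be the respective unions. The boxes $\cK_j^+$ are at distance at least $\frac14$ from each other.

Define $f$ on $\cK^+$ by executing the instruction of state $\nu$. Pushing $\pm$ on stack $i$ sends $\xi_i$ to $\xi_i/4\pm1/2$. Popping reads $\sgn\xi_i$ and sends $\xi_i$ to $4\xi_i-2\sgn\xi_i$. The other stack coordinates are unchanged, and $\xi_0$ becomes $\nu'+(\xi_0-\nu)/2$, where $\nu'$ is the next control state. On $\cK_j^+$ we thus have
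\[
 f_i(\xi)=\lambda_{ji}\xi_i+\beta_{ji},\qquad \lambda_{ji}\in[\tfrac14,4],\qquad \|\xi\|,\|f(\xi)\|\le\bar m.
\]
Let $\xi^\circ$ consist of the initial control state and six entries $1/2$.

\begin{lemma}\label{lem:map}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $\CM$ halts, there is $\delta>0$ such that sequences in $\cK^+$ with $\|\xi^{j+1}-f(\xi^j)\|\le\delta$ have bounded length.
\item If $\CM$ does not halt, there is $\delta>0$ such that every sequence with $\xi^0=\xi^\circ$ and $\|\xi^{j+1}-f(\xi^j)\|\le\delta2^{-j}$ stays in $\cK$, at distance at least $1/20$ from its complement.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider a finite exact orbit in $\cK^+$. Since $|\xi_i|<2$ for $i\ge1$, a push produces the sign that was pushed. By induction on the nesting, the matching pop reads this sign and restores the earlier value. Use the signs read by unmatched pops to define the initial stack contents. The orbit then describes a run of the stack machine, so its length is bounded by Lemma~\ref{lem:machine}(a). As $f$ is continuous on the compact set $\cK^+$, the same bound holds for small $\delta$.

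(b) Along the exact orbit $\bar\xi^j$ of $\xi^\circ$, each stack coordinate is obtained from $1/2$ by pushes. So $\frac13\le|\bar\xi^j_i|\le\frac23$, and $\bar\xi^j$ is at distance at least $1/12$ from the complement of $\cK$. Let $D_i(j)\ge0$ be the growth of stack $i$ after $j$ steps. While the two sequences visit the same boxes,
\[
 |\xi_i^j-\bar\xi_i^j|\le\sum_{l<j}4^{D_i(l+1)-D_i(j)}\delta2^{-l}
 \le\delta\sum_{l\ge0}4^{O(\log^2(l+3))}2^{-l}=O(\delta).
\]
The error in $\xi_0$ is at most $2\delta$. For small $\delta$ the claim follows by induction on $j$.
\end{proof}

\section{Proof of the processor proposition}\label{app:proc}

\subsection{The switching rule}

Level 1 consists of a clock $c=(c_1,c_2)$. Level 2 consists of the data $\xi\in\R^7$ and an index register $\omega$. Level 3 consists of $\chi$. Put $L=100\bar m$. The point $\zeta^\circ$ has $c=(1,0)$, $\xi=\xi^\circ$, $\omega=0$ and $\chi=1$.

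\paragraph{Clock.}
In the four quadrants, taken counterclockwise from the positive one, the targets of $c$ are
\[
 (-1,2),\qquad(-2,-1),\qquad(1,-2),\qquad(2,1).
\]
Put $\varphi_1=(1+c_1)/2$ and $\varphi_2=(1+c_2)/2$.

\paragraph{Data and index.}
To \emph{steer} a coordinate $x$ by $(\lambda,\beta)$ in quadrant $l\in\{1,2\}$ means to give it the target $L\sgn W$, where $W$ is the test
\[
 W=(2\lambda-1)x+2\beta\varphi_l+2\lambda L(1-\varphi_l)+L(1-2\varphi_l).
\]
All level-2 targets are zero, with two exceptions.
\begin{itemize}
\item In quadrant 1, find $j$ such that $\xi/\varphi_1$ is within $1/16$ of $\cK_j^+$, and steer $\omega$ by $(1/L,j)$.
\item In quadrant 2, find $j\le\bar m$ with $|\omega/\varphi_2-j|<1/2$, and steer each $\xi_i$ by $(8\lambda_{ji},4\beta_{ji})$.
\end{itemize}
If the answers do not identify a unique index, use $j=1$.

\paragraph{Status.}
The target of $\chi$ is $1$ if the following three conditions hold, and $\eta$ otherwise:
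\begin{equation}\label{eq:alive}
 \chi>0.98,\qquad \|c\|_1>\tfrac12,\qquad
 \text{$\xi/\varphi_1\in\cK$ if $c$ is in quadrant 1}.
\end{equation}
Conditions on ratios are multiplied through by $\varphi_l$. Every condition is then a Boolean combination of finitely many rational affine tests. We give each test the level of the targets it is introduced for. By (R1), the bounds $\|\zeta\|\le L+1$ and $\chi\le1+\eta$ persist along any run.

\subsection{One lap of the clock}

Consider an $\varepsilon$-run with small $\varepsilon$, on an interval where $\|c\|_1\ge1/4$. Where $|c_1|\le\varepsilon$ and $c_2>0$, the target of $c_1$ is $-1$ or $-2$, so $dc_1/d\tau\le-1/2$. By symmetry, every half-axis is crossed counterclockwise, and the quadrant is ambiguous for time $O(\varepsilon)$ at each crossing. At other times (R2) applies to the clock, so it leaves each quadrant in bounded time.

Starting from $(\rho,0)$ at time $0$, the clock in quadrant 1 is
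\[
 c(\tau)=\bigl(-1+(1+\rho)e^{-\tau},\ 2-2e^{-\tau}\bigr)+O(\varepsilon).
\]
This \emph{quarter} lasts $\log(1+\rho)+O(\varepsilon)$ and ends at $(0,\rho')$, where
\begin{equation}\label{eq:clock}
 \frac1{\rho'}-1=\frac12\Bigl(\frac1\rho-1\Bigr)+O(\varepsilon).
\end{equation}
The other quarters are rotations of this one. A \emph{lap} consists of four quarters, beginning with quadrant 1.

\begin{lemma}\label{lem:lap}
Let a lap start with $c=(\rho,0)$ and $\xi=\xi^{\rm in}$, and let $\Delta=\varepsilon+|\rho-1|$ be small.
\begin{enumerate}[label=(\roman*)]
\item Each quarter lasts $\log2+O(\Delta)$, and $\|c\|_1=1+O(\Delta)$ throughout. In the first quarter, $\|\xi/\varphi_1-\xi^{\rm in}\|\le\eta+O(\Delta)$. The lap ends with $|\omega|\le L/4$.
\item If $\xi^{\rm in}\in\cK^+$ and initially $|\omega|\le L/4$, the lap ends with $\xi=f(\xi^{\rm in})+O(\Delta)$.
\end{enumerate}
\end{lemma}

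\begin{proof}
The statements about the clock follow from the formulas above; in particular $\|c\|_1\ge1/4$ holds automatically. Within a quarter, measure $\tau$ from its start and put $\theta=e^\tau\in[1,2+O(\Delta)]$. Each coordinate $x$ satisfies $d(\theta x)/d\theta=u$, where $u$ is its input. In quarter $l\in\{1,2\}$, we have $\varphi_l=1/\theta+O(\Delta)$.

If $x$ has target zero in the quarter, (R1) shows that $\theta x$ changes by at most $\eta+O(\Delta)$. Applied to $\xi$ in the first quarter and to $\omega$ in the last three, this proves (i).

Next suppose that, apart from times of total length $O(\Delta)$, the index $j$ is unambiguous and constant during a steering quarter. Let $x$ be steered by $(\lambda,\beta)$, so that $1/L\le\lambda\le32$. Assume its initial value $x_0$ satisfies
\begin{equation}\label{eq:room}
 |2(\lambda x_0+\beta)-x_0|\le L/2.
\end{equation}
Define
\[
 I_-=2\lambda\bigl(\theta x+L(\theta-1)\bigr)+2\beta,\qquad I_+=\theta x+L(2-\theta).
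\]
Then $\theta W=I_--I_++O(\Delta)$. Since $|u|\le L+\eta$,
\[
 \frac{d}{d\theta}(I_--I_+)=2\lambda(L+u)+(L-u)\ge3.
\]
So each steering test in use is ambiguous only for time $O(\Delta)$. Outside a set of times of length $O(\Delta)$, (R2) therefore applies to all of level 2.

The difference $I_--I_+$ starts in $[-3L/2,-L/2]$. Until it vanishes, $u=-L$ outside the exceptional times. Up to $O(\Delta)$, then, $I_-$ stays equal to $2(\lambda x_0+\beta)$, and the difference grows at rate $2L$ and vanishes at some $\theta\in[5/4,7/4]$. Afterwards $u=L$ outside the exceptional times, and $I_+$ is constant up to $O(\Delta)$. Since $I_+=2x$ at $\theta=2$, the quarter ends with
\[
 x=\lambda x_0+\beta+O(\Delta).
\]
Level-2 coordinates with target zero are halved, up to $O(\Delta)$.

Now let $\xi^{\rm in}\in\cK_j^+$. By (i), the index in the first quarter is unambiguously $j$. Condition \eqref{eq:room} holds for $\omega$. So this quarter ends with $|\omega-j|\le1/4+O(\Delta)$ and $\xi=\xi^{\rm in}/2+O(\Delta)$.

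In the second quarter, $\omega/\varphi_2$ moves by at most $\eta+O(\Delta)$, so the index is again $j$. Condition \eqref{eq:room} holds for each $\xi_i$, and the quarter ends with $\xi=4f(\xi^{\rm in})+O(\Delta)$. In the last two quarters all level-2 targets vanish, and (R2) halves $\xi$ twice.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:proc}}

\noindent\textbf{Part (a).}
Once $\chi\le0.97$, its target is unambiguously $\eta$ and $d\chi/d\tau\le2\eta-\chi$. Then $\chi\le3\eta$ after a further time $\log(1/\eta)$, and it stays so. It suffices to bound the time for which $\chi>0.97$ can hold from the start.

During that time the target cannot be unambiguously $\eta$ on an interval of length $1/20$, because $(1+\eta)e^{-1/20}+2\eta<0.97$. We apply this twice, disregarding the last unit of time.

First, $\|c\|_1\ge1/4$ throughout. Indeed $\|c\|_1$ grows at rate at most $4+2\eta$, so from below $1/4$ it would stay below $0.46$ for time $1/20$. Hence the clock completes laps of bounded length. By \eqref{eq:clock}, after a number of laps bounded in terms of $\varepsilon$ and $L$, all laps have $\Delta=O(\varepsilon)$. From the next one on, they start with $|\omega|\le L/4$.

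Second, each of these laps starts with $\xi\in\cK^+$. Otherwise Lemma~\ref{lem:lap}(i) would keep $\xi/\varphi_1$ at distance more than $1/10$ from $\cK$ during the whole first quarter.

By Lemma~\ref{lem:lap}(ii), the data at the starts of these laps form a sequence in $\cK^+$ with $\|\xi^{j+1}-f(\xi^j)\|=O(\varepsilon)$. For a small fixed $\varepsilon$, Lemma~\ref{lem:map}(a) bounds its length. This gives $\Lambda$.

\medskip\noindent\textbf{Part (b).}
A finite run can be continued forever by holding the correct target constant over sufficiently short intervals. So we may assume that the run is infinite.

By induction using \eqref{eq:clock}, every lap lasts more than $2\log2$, and lap $j$ has $\Delta=O(\varepsilon2^{-j})$. For small $\varepsilon$, Lemmas~\ref{lem:lap} and~\ref{lem:map}(b) show inductively that each lap starts with $\xi$ in $\cK$, at distance at least $1/20$ from the complement.

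The answer ``quadrant 1'' is consistent only during a first quarter or within time $O(\varepsilon)$ of one. By Lemma~\ref{lem:lap}(i), the last two conditions of \eqref{eq:alive} are therefore always answered affirmatively. While $\chi>0.99$, so is the first, and then $d\chi/d\tau\ge1-\eta-\chi$. Hence $\chi\ge1-\eta$ forever. The clock keeps circling near $\|c\|_1=1$, so the run has no limit. \qed

\section{Proof of the supply lemma}\label{app:supply}

Put $x=G(w)/10$, and let $\hat x$ be its observed value. Then $|\hat x-x|\le C_1\varepsilon(t)$ for a constant $C_1$, and $s=1$ exactly when $\hat x>0.1$. By \eqref{eq:wz},
\[
 \dot w_1=y-w_1,\qquad \dot x=w_1-y-\sigma x.
\]
These equations also hold for negative times, so $0\le w_1\le1$ and $|x|\le1$.

\medskip\noindent\textbf{Step 1: three basic estimates.}
We work at times when $C_1\varepsilon(t)\le10^{-3}$.

\emph{Barrier.} If $y>0$, then $y\ge1-2\kappa$ and $\dot x\le0.02-\sigma x$. In particular, $\dot x\le-0.08$ whenever $x>0.1+C_1\varepsilon(t)$. Since $x(0)<0.1$, this proves both assertions about $(G-1)^+$. In case (ii) it gives $x\le0.11$ for all $t\ge0$.

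\emph{Switching on.} While charging is enabled, $y>0$. After time $5$ we then have $x<0.03$, so $s=0$ and $y=1$.

\emph{Switching off.} While charging is disabled, $y>0$ only if $x>0.09$. The function $V=w_1+|x|\le2$ then satisfies $\dot V\le-|x|$ almost everywhere, both when $y=0$ and when $y>0$. Over such an interval we get in turn
\[
 \int|x|\le2,\qquad\int y\le23,\qquad\int w_1\le24,\qquad\int V\le26.
\]
As $V$ is nonincreasing, $V<0.09$ after time $300$. Once $V<0.09$, we have $y=0$ for as long as charging stays disabled. This completes the proof of (i).

\medskip\noindent\textbf{Step 2: each pulse produces another.}
We turn to (ii). All claims about the trajectory are restricted to times at most $t^*$. Take $\varepsilon_0$ so small that the observation errors in $B$ and $U+\kappa z_{11}$ are at most $\eta/2$. By \eqref{eq:windows}, the observed value of $B$ is within $2\eta<0.01/H$ of
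\[
 B_0(t)=\frac3H\Bigl(\int_{t-5H}^{t-4H}y-\int_{t-6H}^{t-5H}y\Bigr).
\]
Say that there is a \emph{pulse at $(a,b)$} if $\lambda=(b-a)/H\in[0.9,1.1]$ and, almost everywhere,
\[
 y=1\text{ on }[a+6,\,b-0.01],\qquad y=0\text{ on }[a-3H,\,a-1]\cup[b+301,\,a+2H].
\]
The prescribed history is a pulse at $(-2H,-H)$. Suppose there is a pulse at $(a,b)$ with $a+2H\ge0$. Then $V(a+2H)<0.09$, because $y$ has vanished for time $0.8H$. On $[a+2H,a+4H-1]$ we have $B_0\le0$. So charging is disabled and $y=0$ there.

Now write $t=a+(4+\theta)H$ for $t\in[a+4H-1,a+7H]$. On the two windows that define $B_0(t)$, the function $y$ differs from $\one_{[a,b]}$ by less than $310$ in $L^1$. Hence $|B_0(t)-3m(\theta)|\le0.01$, where
\[
 m(\theta)=\bigl|[\theta-1,\theta]\cap[0,\lambda]\bigr|-\bigl|[\theta-2,\theta-1]\cap[0,\lambda]\bigr|.
\]
Also $\dot B_0(t)=\frac3H\bigl(y(t-4H)-2y(t-5H)+y(t-6H)\bigr)$. Direct evaluation gives
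\[
\begin{array}{c|ccccc}
\theta&\le0.2&[0.2,0.5]&[0.5,1.2]&[1.2,1.5]&\ge1.5\\\hline
m(\theta)&\le0.2&\theta&\ge0.5&\lambda+2-2\theta&\le0.1\\
\dot B_0&&3/H&&-6/H&
\end{array}
\]
So $B_0$ equals $1$ at exactly two times $a'<b'$ in this range. Their values of $\theta$ are within $0.004$ of $1/3$ and within $0.002$ of $5/6+\lambda/2$. The observed $B$ exceeds $1$ on $[a'+0.01,b'-0.01]$ and is below $1$ outside $[a'-0.01,b'+0.01]$.

For $t\in[a',b']$, the window $j=8$ in \eqref{eq:windows} covers only times in $[a+2H,a+3.5H]$, where $y=0$. One of the other windows lies inside $[a+6,b-0.01]$, where $y=1$. Therefore $U\ge(1-2\eta)(1-\eta/2)\ge1-5\eta/2$. By hypothesis and \eqref{eq:constants}, $\kappa z_{11}\ge5\eta$. So the second condition of \eqref{eq:enabled} holds at the observed point.

Thus charging is enabled on $[a'+0.01,b'-0.01]$. It is disabled on the part of $[a+2H,a+7H]$ outside $[a'-0.01,b'+0.01]$. Moreover
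\[
 \Bigl|\frac{b'-a'}H-\frac{1+\lambda}2\Bigr|\le0.006,\qquad a'-3H>b+301,\qquad a'+2H<a+7H.
\]
By Step 1 there is a pulse at $(a',b')$. Note that $4H\le b'-b\le4.5H$.

\medskip\noindent\textbf{Step 3: each new pulse raises $z_0$.}
We have $x(t)=\int_0^\infty k(\theta)y(t-\theta)\,d\theta$ with
\[
 k(\theta)=\frac{e^{-\theta}-\sigma e^{-\sigma\theta}}{\sigma-1}.
\]
The mean value theorem and $\sigma\le2$ give $|k(\theta)|\le\min\{1,(2\theta+1)e^{-\theta}\}$ and $\int_{1/2}^\infty k\ge\frac1{2e}>0.18$.

Let $t_1=b'-0.01$. Since $y=1$ for time at least $0.8H$ before $t_1$,
\[
 0.11\ge x(t_1+\tfrac12)\ge0.17-\int_{t_1}^{t_1+1/2}y.
\]
On $(t_1+0.02,t_1+\frac12]$ charging is disabled, so $y\le s$. Hence $\int_{t_1}^{t_1+1/2}s\ge0.04$, and \eqref{eq:wz} gives $z_0(t_1+\frac12)\ge0.04e^{-1/2}>0.02$.

Thus $z_0\ge0.02$ at time $0$ and again at times no more than $4.5H$ apart. Since $\dot z_0\ge-z_0$, we conclude that $z_0\ge0.02e^{-4.5H}\ge2e^{-5H}$ on $[0,t^*]$. \qed

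\end{document}
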